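# Stochastic Gradient Descent with Consistent Gradient Estimators: The Price of Bias in Every Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen and Luss (2018) proved that stochastic gradient descent (SGD) retains its $O(1/T)$ rate on strongly convex objectives when the gradient estimator is biased but consistent. For an estimator that converges at the Monte Carlo rate, their theorem consumes order $T^3\log T$ samples. Multilevel Monte Carlo lowers the count to $T\log^2T$, whereas an unbiased estimator needs only order $T$. We determine the optimal count. In dimension $d\ge2$ and at constant confidence, it is
$$\Theta\big(T\log^2\min\{d,T\}\big).$$
The upper bound comes from a variable-metric form of SGD that makes $O(\min\{T,\mathrm{poly}(d)\log T\})$ updates and succeeds with high probability. The lower bound holds for all randomized methods. In particular, bias costs only a constant factor in every fixed dimension. We also treat general rates of consistency and convex objectives. No smoothness is assumed.

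## 1 Introduction

Let a convex function $f$ be minimized over a set $S\subset\mathbb R^d$ by the iteration
$$w_{k+1}=\Pi_S(w_k-\gamma_kg_k),$$
where $g_k$ estimates a subgradient $h_k$ from $N_k$ samples. In learning on graphs, and with nested expectations generally, the natural estimator is biased for every finite $N_k$, although it converges as $N_k$ grows. Chen and Luss (2018) analyze this situation under the conditional tail bound
$$\Pr\big(\|g-h\|\ge\delta\|h\|\ \big|\ \text{history}\big)\le Ce^{-N\tau(\delta)}\qquad(\delta>0).\tag{1}$$

Their main result (Theorem 2 there) concerns strongly convex $f$ with bounded subgradients. With probability $1-\epsilon$, it gives squared distance $O(1/T)$ and objective error $O(\log T/T)$ after $T$ updates, provided that
$$N_k\ge\tau(\rho/T)^{-1}\log(TC/\epsilon)$$
for a constant $\rho$.

### 1.1 Limitation of Counting Updates and Remedy: Counting Samples

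This rate matches that of unbiased SGD per update, but the updates are expensive. At the Monte Carlo rate $\tau(\delta)=\delta^2$, the total $\sum_kN_k$ has order $T^3\log(T/\epsilon)$. We therefore ask for the smallest total sample size with which any method reaches error $1/T$. Its ratio to the unbiased count $\Theta(T)$ is what we call the price of bias.

### 1.2 Distinctions from Earlier Work

**Multilevel estimators.** A randomized telescoping sum trades bias for variance (Giles, 2008; Rhee and Glynn, 2015; Blanchet and Glynn, 2015). Hu et al. (2021, 2024) develop gradient methods on this basis.

The closest work is that of Paing and Jacot (2026), who study smooth objectives when gradient accuracy $\delta$ costs $\delta^{-p}$. They find the optimal exponent for $p>2$. At $p=2$, their upper bounds contain a squared logarithm of the accuracy or of the condition number, and their lower bounds contain no logarithm. For the nonsmooth problem considered here, inserting a multilevel estimator into the standard SGD bound gives $O(T\log^2T)$ samples in every dimension.

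**Cutting planes.** These methods tolerate inexact subgradients and need few iterations in low dimension (Gladin and Zaynullina, 2020; Gladin et al., 2022). Computing each cut to full accuracy, however, takes $\widetilde O(dT)$ samples in total. Marsden et al. (2025) remove the factor $d$ for unbiased isotropic noise, but the error of a consistent estimator need be neither unbiased nor isotropic. Rodomanov and Nesterov (2023) combine subgradient and ellipsoid steps for exact subgradients.

### 1.3 Contributions of This Work

For $\tau(\delta)=\delta^2$ and constant confidence, the bounds compare as follows.

| Method | Samples for error $O(1/T)$ |
|---|---|
| Chen and Luss (2018) | $O(T^3\log T)$ |
| Inexact cutting planes | $\widetilde O(dT)$ |
| Multilevel SGD | $O(T\log^2T)$ |
| Theorem 2 below | $O(T\log^2\min\{d,T\})$ |
| Every method (Theorem 4) | $\Omega(T\log^2\min\{d,T\})$ |

The last two rows have universal constants. They show that the multilevel bound can be improved exactly when $\log d=o(\log T)$. To our knowledge, both rows are new.

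## 2 Motivating Application: Nested Averages

For one graph convolution layer, the gradient has the form $\mathbb E_v\,\varphi(\mathbb E_uB(v,u))$, where $u$ and $v$ are random nodes. The estimator of Chen et al. (2018) replaces each expectation with an average over $N$ sampled nodes. It is biased because $\varphi$ is nonlinear.

If $B$ is bounded and $\varphi$ is Lipschitz, Hoeffding's inequality in Hilbert space shows that both averages contribute sub-Gaussian errors of size $O(N^{-1/2})$. Accuracy $\delta$ then costs $O(\delta^{-2})$ samples. This is why the exponent $2$ receives the most attention below.

## 3 Setting and Notations

The feasible region $S$ is known, compact and convex, with nonempty interior. The function $f:\mathbb R^d\to\mathbb R$ is convex, $w^*$ minimizes it over $S$, and $f^*=f(w^*)$. We call $f$ *$l$-strongly convex* if $f-\frac l2\|\cdot\|^2$ is convex. The sublevel sets are
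$$S_\Delta=\{y\in S:f(y)\le f^*+\Delta\}.$$

Each $w\in S$ has a designated subgradient $h(w)\in\partial f(w)$. A *call* specifies $w\in S$ and a positive integer $N$, costs $N$ samples, and returns an estimate $g$ of $h(w)$. The law of $g$ may depend on all earlier calls and answers. Function values are not available.

For a positive definite matrix $H$, write $\|v\|_H^2=v^\top Hv$ and $\mathcal E(w,H)=\{y:\|y-w\|_H\le1\}$. Projection onto a convex set $Q$ in this norm is denoted by $\Pi_Q^H$.

## 4 Convergence Results

### 4.1 Assumptions

Theorems 2–4 use the following two assumptions.

**Assumption 1.** All subgradients of $f$ at points of $S$ have norm at most a known $G$.

**Assumption 2.** There is a known function $\mathcal N:(0,1]\to[1,\infty)$, with $\delta\mathcal N(\delta)$ nonincreasing, such that every call with $N\ge\mathcal N(\delta)$ satisfies
$$\mathbb E\left[\exp\left(\frac{\|g-h(w)\|}{\delta G}\right)\ \middle|\ \text{history}\right]\le2 .$$

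Assumption 2 measures error against $G$ instead of $\|h\|$. It covers (1), in which we take one constant $C\ge1$ for all calls.

**Proposition 1.** *Project each answer onto the ball of radius $G$ about the origin, and put $\alpha=1+\ln C$. Assumption 2 then holds in each of the following cases.*

*(a) The estimator is consistent, uniformly in the point and the history. Some finite $\mathcal N$ is then valid.*

*(b) Bound (1) holds with $\tau(\delta)\ge\tau_0\delta^p$ on $(0,2]$, where $\tau_0>0$ and $p\ge1$. One may take $\mathcal N(\delta)=\max\{1,4^p\alpha/\tau_0\}\,\delta^{-p}$.*

*(c) Bound (1) holds with $\tau$ positive and nondecreasing. One may take $\mathcal N(\delta)=\delta^{-1}\max\{1,8\alpha/\tau(\delta/4)\}$.*

Both the upper and the lower bounds are expressed through
$$\Psi(\delta,K)=\Bigg(\sum_{j\ge0:\ 2^j\le\min\{K,1/\delta\}}2^j\sqrt{\mathcal N(2^j\delta)}\Bigg)^2 .$$
This quantity is nonincreasing in $\delta$ and nondecreasing in $K$. For $\mathcal N(\delta)=\nu\delta^{-2}$, it equals
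$$\Psi(\delta,K)=\nu\delta^{-2}\big(1+\lfloor\log_2\min\{K,1/\delta\}\rfloor\big)^2.\tag{2}$$

### 4.2 Results

The main theorem treats strongly convex objectives. Below, $c$ is a universal constant.

**Theorem 2.** *Let $f$ be $l$-strongly convex, $T\ge1$ and $\epsilon\in(0,1/3]$. With probability at least $1-\epsilon$, the method of Section 4.3 returns $\widehat w\in S$ with*
$$f(\widehat w)-f^*\le\frac{G^2}{2lT}\qquad\text{and}\qquad\|\widehat w-w^*\|^2\le\frac{G^2}{l^2T}.\tag{3}$$
*On every run, it makes at most $c\min\{T,d^9\log(2T)\}$ updates, and its total sample size is at most*
$$c\,\log(1/\epsilon)\ \Psi\big(2^{-16}T^{-1/2},\,cd^5\big).\tag{4}$$

The same method gives the usual slower rate without strong convexity.

**Theorem 3.** *Let $f$ be convex and let $S$ have diameter $D$. For $T\ge1$ and $\epsilon\in(0,1/3]$, and with the same bounds on updates and samples, the method achieves*
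$$f(\widehat w)-f^*\le GD/\sqrt T\tag{5}$$
*with probability at least $1-\epsilon$.*

Conversely, no method avoids a quantity of the form $\Psi$.

**Theorem 4.** *Let $T\ge2^{20}$ and $\epsilon\in(0,1/3]$. Fix $d$, $\mathcal N$, and either $(G,l)$ or $(G,D)$. Suppose that a possibly randomized method uses at most $M$ samples. Suppose also that, on every instance, it achieves the distance bound in (3), respectively (5), with probability at least $1-\epsilon$.*

*(a) If $d\ge8$, then $M\ge\frac1{256}\Psi\big(2^{10}T^{-1/2},\,d^{1/3}/2\big)$.*

*(b) If $d\ge2$ and $\mathcal N(\delta)=\delta^{-2}$, then $M\ge2^{-21}T\ln(1/\epsilon)$.*

*The hard instances have interior minimizers. When $\mathcal N(\delta)=\delta^{-p}$, they also satisfy the relative bound (1) with $C=e$ and $\tau(\delta)=\delta^p$.*

The price of bias now follows from (2) and Proposition 1(b). For $2\le d<8$, Theorem 4(b) alone supplies the lower bound.

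**Corollary 5.** *Consider the estimators obeying (1) with $C=e$ and $\tau(\delta)=\delta^2$. For $d\ge2$, $T\ge2^{20}$ and $\epsilon\le1/3$, the least total sample size $M^*$ that guarantees (3), or (5), with probability $1-\epsilon$ satisfies*
$$T\big(\log^2\min\{d,T\}+\log(1/\epsilon)\big)\ \lesssim\ M^*\ \lesssim\ T\log^2\min\{d,T\}\cdot\log(1/\epsilon),$$
*with universal constants. Thus $M^*=\Theta(T\log^2\min\{d,T\})$ for fixed $\epsilon$, and $M^*=\Theta(T\log(1/\epsilon))$ for fixed $d$.*

### 4.3 The Method

As in Hazan and Kale (2014), the method runs in stages that reduce the objective error geometrically. Its metric is updated by space dilation (Shor, 1977). It also borrows the probing step of shallow-cut ellipsoidal rounding (Grötschel et al., 1988).

**Global parameters.** Let $q\ge2$ be the least power of two with $q>480\,d\ln q$. Then $q=O(d\log(2d))$ and $q\ge\max\{2^{12},2d\}$. Put $\Delta_s=4^{-s}\Delta_0$, where
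$$(\Delta_0,R_s)=\big(G^2/l,\ 4\sqrt{\Delta_s/l}\big)\ \text{ for Theorem 2},\qquad(\Delta_0,R_s)=(GD,\ 2D)\ \text{ for Theorem 3}.$$
The ratio $\beta_s=\Delta_s/(GR_s)$ equals $2^{-s-2}$ and $2^{-2s-1}$, respectively.

Let $\bar s\ge1$ be the least integer for which $\Delta_{\bar s}$ is at most the target objective error. The stages are $s=0,\dots,\bar s-1$, with confidence parameters $\Lambda_s=\ln(8/\epsilon)+\bar s-1-s$.

**Initialization.** By John's theorem (John, 1948), some ellipsoid $\mathcal E(w^\circ,H_S)$ contains $S$, and its concentric copy shrunk by the factor $d$ lies in $S$. Start from this $w^\circ$ and from $H^\circ=H_S/2+R_0^{-2}I$.

**Parameters of one stage.** Drop the index $s$. Define $J$ by $2^J=\min\{q^4,1/\beta\}$, and for $0\le j\le J$ put
$$\delta_j=2^{j-13}\beta,\qquad\mathcal N_j=\mathcal N(\delta_j),\qquad a_j=2^j\sqrt{\mathcal N_j},\qquad A=\sum_{j=0}^Ja_j,\qquad W=\frac{4^JA}{a_J}.$$
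A *level-$j$ call* uses $\lceil\mathcal N_j\rceil$ samples. Assumption 2 gives $\mathcal N_{j+1}\le\mathcal N_j/2$.

If $\beta q^4>1$, the stage is *plain*, and $K=1/\beta$. Otherwise it is a *metric* stage, and $K=2^k$, where $k$ minimizes $a_k$ subject to $q^3\le2^k\le q^4$. In both cases set
$$n=2^{13}K^2,\qquad\eta=\frac{16}{n\Delta},\qquad b=\Big\lceil\frac{\Lambda W}n\Big\rceil,\qquad m=nb,\qquad r=\lceil\Lambda+\ln(3n)\rceil.$$
The stage begins with $(w,H)=(w^\circ,H^\circ)$ and works in $Q=\{y\in S:\|y-w^\circ\|\le R\}$. It uses three operations.

**Multilevel draw at $w$.** Choose an independent $L\in\{0,\dots,J\}$ with
$$\Pr(L\le j)=\pi_j:=2^{j-J}\sqrt{\mathcal N_J/\mathcal N_j}.$$
Make calls at levels $J,J-1,\dots,L$, in that order, with answers $Y_J,\dots,Y_L$. Return
$$Z=Y_J+\sum_{j=L}^{J-1}\frac{Y_j-Y_{j+1}}{\pi_j}.$$

**Test of a point $z$.** If $z\notin S$, the test fails with direction $v=z-\Pi_S(z)$. If $z\in S$, average $r$ level-$k$ calls at $z$. The test passes if this average has $H^{-1}$-norm at most $3K\Delta$. Otherwise it fails, and its direction $v$ is the average of $r$ further calls at $z$ of level $k-\log_2q$.

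**Cut along $v$.** Rescale $v$ so that $\|v\|_{H^{-1}}=1$, using any direction if $v=0$. Then set
$$H^+=H+\frac{vv^\top}{7q},\qquad w^+=\Pi_Q^{H^+}\Big(w-\frac1qH^{-1}v\Big).$$

The stage consists of three steps.

1. For $t=1,\dots,n$, do the following. In a metric stage, test the current $w$ and cut after each failure, until a test passes. In either kind of stage, record $w_t=w$, let $g_t$ be the mean of $b$ multilevel draws at $w_t$, and update $w\leftarrow\Pi_Q^H(w-\eta H^{-1}g_t)$.
2. In a metric stage, test the $2d$ points $w\pm u/(2q)$, where $u$ runs over the columns of $H^{-1/2}$. At the first failure, cut and begin step 2 again.
3. Pass $w^\circ=\frac1n\sum_tw_t$ and $H^\circ=H/400+R_{s+1}^{-2}I$ to the next stage.

The output is the final $w^\circ$. An *update* is a gradient step or a cut. The method aborts, returning any feasible point, if a stage has made $q^2$ cuts or if its multilevel draws would exceed $8mA^2/W$ samples.

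### 4.4 Interpretation

A multilevel estimator has to cover all accuracies between the tolerable bias and the tolerable noise. In ordinary SGD these are $G/\sqrt T$ and $G$, so there are order $\log T$ levels.

The cuts keep the subgradients, measured in the current metric, within a factor $\mathrm{poly}(d)$ of the target error. A stage then needs only $\mathrm{poly}(d)$ steps and can afford to skip all but $O(\log d)$ levels. Step 2 keeps the ellipsoid close in volume to the sublevel set. Without it, cuts could be postponed to the last and most expensive stage, and a dependence on $\log T$ would return.

The lower bound shows that order $\log\min\{d,T\}$ levels are needed. It hides a separate problem at each level, and $d$ dimensions have room for order $\log d$ such problems.

### 4.5 Remarks

For a general $\tau$, Proposition 1(c) and the inequality $\Psi(\delta,K)=O(\mathcal N(\delta)/\delta)$ bound (4) by
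$$O\Big(T\log(1/\epsilon)\max\big\{1,\ \alpha/\tau(2^{-18}T^{-1/2})\big\}\Big).$$
Thus $\tau$ is evaluated at order $T^{-1/2}$, compared with $T^{-1}$ in Chen and Luss (2018).

Now take $\mathcal N(\delta)=\delta^{-p}$ and constant confidence. For $p>2$, both of our bounds have order $T^{p/2}$, the exponent found by Paing and Jacot (2026) for smooth objectives. For $1\le p<2$, both have the form $T^{p/2}\min\{d^{\Theta(1)},\sqrt T\}^{2-p}$, with different powers of $d$.

## 5 Concluding Remarks

At the Monte Carlo rate, the price of bias is $\Theta(\log^2\min\{d,T\})$. Two questions remain open. One is the joint dependence on $d$ and $\epsilon$, where Corollary 5 has a sum below and a product above. The other is the correct power of $d$ for $p<2$.

The results count samples only. They do not charge for projections or for the initial ellipsoid, and the constants are not meant for practical use. The lower bound treats the estimator as a black box, so particular graph models may be easier. Nonconvex objectives are not addressed.

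## A Proofs

### A.1 Lemmas

**Lemma 6** (Pinelis, 1994, Theorem 3.1, Hilbert space case). *Let $X_1,\dots,X_m$ be martingale differences in a Euclidean space, and let $\lambda>0$. If*
$$\sum_i\mathbb E_{i-1}\big(e^{\lambda\|X_i\|}-1-\lambda\|X_i\|\big)\le a\quad\text{almost surely},$$
*then $\Pr(\max_i\|X_1+\dots+X_i\|\ge x)\le2e^{a-\lambda x}$.*

**Lemma 7.** *In both theorems, $S_{\Delta_0}=S$ and $R_s\ge\sqrt2\operatorname{diam}S_{\Delta_s}$. Moreover, $\operatorname{vol}S_{\theta\Delta}\ge\theta^d\operatorname{vol}S_\Delta$ for $\Delta>0$ and $\theta\in(0,1]$.*

*Proof.* In the convex case, $f-f^*\le GD$ on $S$, and all diameters are at most $D$. In the strongly convex case, every $y\in S$ satisfies
$$\tfrac l2\|y-w^*\|^2\le f(y)-f^*\le G\|y-w^*\|-\tfrac l2\|y-w^*\|^2\le G^2/(2l).$$
This gives the first two claims. The last follows from $w^*+\theta(S_\Delta-w^*)\subset S_{\theta\Delta}$. ∎

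The next lemma contains all the probability needed for the upper bounds. Write $e_t=g_t-h(w_t)$.

**Lemma 8.** *Condition on the history before a stage. With probability at least $1-4e^{-\Lambda}$, the following hold.*

*(i) Every level-$j$ average formed in a test has error at most $2\delta_jG$.*

*(ii) The multilevel draws do not cause an abort.*

*(iii) For every completed gradient step $t$ and all $y\in Q$,*
$$\Big|\sum_{i\le t}\langle e_i,w_i-y\rangle\Big|\le\frac{n\Delta}{32},\qquad\Big(\sum_{i\le t}\|e_i\|^2\Big)^{1/2}\le\frac{n\Delta}{32R}.$$

*On every run, the stage uses $O(\Lambda A^2)$ samples.*

*Proof.* We analyze the stage without its cap on multilevel samples. The capped and uncapped runs coincide whenever the latter stays within the cap.

*Tests.* At most $q^2$ tests fail, at most $n$ pass in step 1, and at most $2dq^2$ pass in step 2. There are therefore at most $2n$ tests and $3n$ averages.

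By iterated conditioning and Markov's inequality, the errors of $r$ level-$j$ calls have mean norm above $2\delta_jG$ with probability at most $2^re^{-2r}\le e^{-r}$. Hence (i) fails with probability at most $3ne^{-r}\le e^{-\Lambda}$.

*Cost of the draws.* One draw costs at most $4\mathcal N_0\le4A^2$. Its mean cost is at most $2\sum_j\pi_j\mathcal N_j=2A^2/W$. If $X\in[0,1]$ is its cost divided by $4A^2$, then
$$\mathbb Ee^X\le1+(e-1)/(2W)\le e^{1/W}.$$
There are at most $m$ draws, and their levels are independent. Their total cost thus exceeds $8mA^2/W$ with probability at most $e^{-m/W}\le e^{-\Lambda}$.

*Error of one draw.* Condition on the history before the draw. For the analysis, continue the calls down to level $0$. The sequence $Y_J,\dots,Y_0$ so obtained is independent of $L$, because $L$ only decides where the actual sequence stops. Telescoping gives $\mathbb EZ=\mathbb EY_0$.

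Use the norm $\|X\|_\psi=\inf\{t>0:\mathbb Ee^{\|X\|/t}\le2\}$, for which $\|Y_j-h\|_\psi\le\delta_jG$. Put $\omega=\delta_0G=2^{-13}\Delta/R$. Jensen's inequality gives $\|\mathbb EZ-h\|\le\omega\ln2$. The constant vector $\mathbb EZ-h$ therefore has $\psi$-norm at most $\omega$.

Define $u_j=\delta_jG/\pi_j=2^J\omega\sqrt{\mathcal N_j/\mathcal N_J}$. These numbers satisfy
$$\omega\le u_{j+1}\le u_j/\sqrt2,\qquad u_0\le\omega W,\qquad\mathbb Eu_L^2\le\sum_j\pi_ju_j^2=\omega^2W.$$
Let $\xi=Z-\mathbb EZ$. Conditionally on $L$, the triangle inequality yields
$$\|\xi\|_\psi\le3\sum_{j\ge L}u_j+\omega\le12u_L.$$
Hence $\mathbb E[\|\xi\|^i\mid L]\le i!\,(12u_L)^i$ for $i\ge1$. With $\lambda=1/(24\omega W)$ we have $12\lambda u_L\le1/2$, and so
$$\mathbb E\big(e^{\lambda\|\xi\|}-1-\lambda\|\xi\|\big)\le2\,\mathbb E(12\lambda u_L)^2\le\frac1{2W}.\tag{6}$$

*Accumulated error.* To a draw made at $w_t$, associate the vector
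$$\tfrac12\big(\xi,\ \langle\xi,w_t-w^\circ\rangle/R,\ (0,\dots,\xi,\dots,0)\big)\in\mathbb R^d\times\mathbb R\times(\mathbb R^d)^n,$$
where the last copy of $\xi$ occupies position $t$. Use zero vectors after an abort. These vectors are martingale differences of norm at most $\|\xi\|$. By (6) and Lemma 6, all their partial sums have norm at most $48\omega m$, except with probability $2e^{-3m/(2W)}\le2e^{-\Lambda}$.

Let $\bar\xi_i$ be the mean of $\xi$ over the $b$ draws of step $i$. On the event just described, each of
$$\Big\|\sum_{i\le t}\bar\xi_i\Big\|,\qquad\frac1R\Big|\sum_{i\le t}\langle\bar\xi_i,w_i-w^\circ\rangle\Big|,\qquad\Big(\sum_{i\le t}\|\bar\xi_i\|^2\Big)^{1/2}$$
is at most $96\omega n$. Also, $\|e_i-\bar\xi_i\|\le\omega$. The two left-hand sides in (iii) are therefore at most $194\omega nR$ and $97\omega n$. This proves (iii), and the failure probabilities add up to at most $4e^{-\Lambda}$.

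*Total cost.* Since $K^2\le4^J\le W$, we have $m/W\le\Lambda+2^{13}$. The capped draws thus cost $O(\Lambda A^2)$.

In a metric stage, the choice of $k$ gives $a_k\le A/\log_2q$. The first averages of the tests cost at most
$$4nr\mathcal N_k=2^{15}ra_k^2\le2^{15}rA^2/(\log_2q)^2.$$
The second averages cost at most $2q^2rA^2/(K/q)^2\le2rA^2/q^2$. Both amounts are $O(\Lambda A^2)$, because $r=O(\Lambda+\log q)$. ∎

The remaining argument is deterministic. Call the input of a stage *valid* if
$$w^\circ\in S,\qquad H^\circ\succeq R^{-2}I,\qquad S_\Delta\subset\mathcal E(w^\circ,H^\circ).$$
Its *volume ratio* is $V=(\operatorname{vol}\mathcal E(w^\circ,H^\circ)/\operatorname{vol}S_\Delta)^{1/d}$. The denominator is positive by Lemma 7.

**Lemma 9.** *Suppose that a stage has valid input and that (i)–(iii) of Lemma 8 hold. For a metric stage, suppose also that $V\le q^{29}$. Then the stage does not abort, its output point lies in $S_{\Delta/4}$, and its output is valid for the next stage. The new volume ratio is at most $80V$ after a plain stage, and at most $q^{29}$ after a metric stage.*

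*Proof.* Validity gives $S_\Delta\subset Q$. Since $H$ only increases during the stage, $\|v\|_{H^{-1}}\le R\|v\|$ and $\|v\|\le R\|v\|_H$ throughout. Put $\Phi(y)=\|w-y\|_H^2$.

We claim that, at any time when $t$ gradient steps have been completed,
$$\Phi(y)\le8-2\eta\sum_{i\le t}\big(f(w_i)-f(y)\big)\le40\qquad\text{for all }y\in S_\Delta.\tag{7}$$
The second inequality follows from $f(w_i)-f(y)\ge-\Delta$ and $2\eta n\Delta=32$. We prove the first by induction on the number of updates. Initially $\Phi(y)\le1$.

*Effect of a cut.* Let $z$ be the point that failed its test, so that $\|z-w\|_H\le1/(2q)$. If $z\notin S$, then $\langle v,z-y\rangle\ge0$.

If $z\in S$, then by (i) the two averages have Euclidean errors at most $2^{-12}K\Delta/R$ and $2^{-12}K\Delta/(qR)$. Hence $\|v\|_{H^{-1}}\ge K\Delta$ before rescaling. Using convexity, $\|z-y\|\le3R$ and $K\ge q^3$, we also get
$$\langle v,z-y\rangle\ge f(z)-f(y)-3\cdot2^{-12}\frac{K\Delta}q\ge-\Delta-\frac{K\Delta}{4q}\ge-\frac{K\Delta}{2q}.$$

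In both cases, the rescaled direction satisfies $x:=\langle v,w-y\rangle\ge-1/q$. The induction hypothesis gives $x\le7$. Projection onto $Q$ does not increase the distance to $y$, so
$$\Phi^+(y)-\Phi(y)\le-\frac{2x}q+\frac1{q^2}+\frac{(x-1/q)^2}{7q}\le\frac4{q^2}.$$
For the last inequality, the middle expression is convex in $x$, at most $4/q^2$ at $x=-1/q$, and negative at $x=7$. A stage makes at most $q^2$ cuts, so together they add at most $4$.

*Effect of a gradient step.* We have $\|h(w_t)\|_{H^{-1}}\le4K\Delta$. In a metric stage this follows from the passed test and (i). In a plain stage it follows from $GR=K\Delta$. Expanding the square and using convexity,
$$\Phi^+(y)-\Phi(y)\le-2\eta\big(f(w_t)-f(y)\big)-2\eta\langle e_t,w_t-y\rangle+32\eta^2K^2\Delta^2+2\eta^2R^2\|e_t\|^2.$$
By (iii) and the choices of $n$ and $\eta$, the last three terms sum over the steps so far to at most $1$, $1$ and $1/2$. Since $1+4+1+1+\frac12\le8$, claim (7) follows.

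*Number of cuts.* Each cut multiplies $\det H$ by $1+1/(7q)\ge e^{1/(8q)}$. By (7), $S_\Delta$ lies in the $H$-ball of radius $7$ about $w$. After $n_{\rm cut}$ cuts, comparison of volumes gives $1\le(7V)^de^{-n_{\rm cut}/(16q)}$. Therefore
$$n_{\rm cut}\le16qd\ln(7V)\le480\,qd\ln q<q^2.$$
Together with (ii), this excludes an abort.

*Output.* Take $t=n$ and $y=w^*$ in (7). Since $\Phi\ge0$, convexity shows that $\bar w=\frac1n\sum_tw_t$ lies in $S_{\Delta/4}$.

For $y\in S_{\Delta/4}$, apply (7) to both $y$ and $\bar w$ at the end of the stage. This gives $\|y-\bar w\|_H\le14$. By Lemma 7,
$$\frac{\|y-\bar w\|_H^2}{400}+\frac{\|y-\bar w\|^2}{R_{s+1}^2}\le\frac{196}{400}+\frac12\le1,$$
so the output is valid.

*Volume ratio.* The new ellipsoid has volume at most $20^d\operatorname{vol}\mathcal E(w,H)$. In a plain stage $H$ is unchanged, and Lemma 7 bounds the new ratio by $80V$.

In a metric stage, all $2d$ final probes $z$ have passed their tests. They lie in $S$ and satisfy
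$$f(z)-f^*\le\|h(z)\|_{H^{-1}}\|z-w^*\|_H\le32K\Delta.$$
Their convex hull contains the $H$-ball of radius $1/(2q\sqrt d)$ about $w$. By Lemma 7,
$$\operatorname{vol}\mathcal E(w,H)\le(2q\sqrt d)^d\operatorname{vol}S_{32K\Delta}\le(256\,qK\sqrt d)^d\operatorname{vol}S_{\Delta/4}.$$
The new ratio is thus at most $5120\,qK\sqrt d\le q^{29}$. ∎

### A.2 Proof of Proposition 1

The projection does not increase the error, and afterwards $X=\|g-h\|/G\le2$.

For (a), let $N_0(\delta)$ be the least positive integer such that $\Pr(X>\delta/2)\le e^{-2/\delta}/3$ holds uniformly for all $N\ge N_0(\delta)$. For such $N$, we have $\mathbb Ee^{X/\delta}\le e^{1/2}+1/3<2$. Since $N_0$ is nonincreasing, we may take $\mathcal N(\delta)=N_0(\delta)/\delta$.

In (b) and (c), bound (1) implies $\Pr(X>u)\le Ce^{-N\tau(u)}$. The stated sample sizes give $N\tau(u)\ge4\alpha u/\delta$ for $u\in[\delta/4,2]$. Hence
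$$\mathbb Ee^{X/\delta}\le e^{1/4}+\int_{1/4}^\infty Ce^{t-4\alpha t}\,dt\le e^{1/4}\Big(1+\frac1{3e}\Big)<2.$$
In both cases $\delta\mathcal N(\delta)$ is nonincreasing. ∎

### A.3 Proof of Theorems 2 and 3

With probability at least $1-\sum_s4e^{-\Lambda_s}\ge1-\epsilon$, the events of Lemma 8 hold in every stage that is run. Assume that they do.

By Lemma 7, the initial input is valid, with $V\le\sqrt2\,d\le q$. The plain stages precede the metric ones. If stage $s$ is plain, then $2^{s+1}\le1/\beta_s<q^4$, so the volume ratio after it is at most $80^{s+1}q\le q^{29}$. Lemma 9 therefore applies to every stage in turn, and $\widehat w\in S_{\Delta_{\bar s}}$. This proves (5) and the objective bound in (3). Strong convexity then gives the distance bound.

We next count samples. Since $\beta_{s-1}\ge2\beta_s$, stage $s-1$ has no more levels than stage $s$, and each of its $\mathcal N_j$ is at most half as large. Thus $A_{s-1}^2\le A_s^2/2$. Minimality of $\bar s$ gives $\beta_{\bar s-1}\ge1/(8\sqrt T)$, so
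$$A_{\bar s-1}^2\le\Psi(2^{-16}T^{-1/2},q^4).$$
By Lemma 8, the total sample size on every run is at most a constant times
$$\sum_{i\ge0}2^{-i}\big(\ln(8/\epsilon)+i\big)\,\Psi(2^{-16}T^{-1/2},q^4).$$
This yields (4), because $q^4=O(d^5)$.

Finally, stage $s$ makes at most $2n\le2^{14}\min\{q^8,\beta_s^{-2}\}$ updates. There are $O(\log(2T))$ stages, $\sum_s\beta_s^{-2}=O(T)$, and $q^8=O(d^9)$. This proves the bound on updates. ∎

### A.4 Proof of Theorem 4

Put $\delta=2^{10}/\sqrt T\le1$ and $\lambda=\delta/8$. Let $S$ be the ball of radius $2\lambda$ about the origin. Our instances have $G=l=1$ and $D=4\lambda$. Rescaling the argument and the values of $f$ gives any prescribed $(G,l)$ or $(G,D)$.

Since $f(w)-f^*\ge\frac12\|w-w^*\|^2$ for these instances, either accuracy requirement implies
$$\|\widehat w-w^*\|^2\le\lambda^2/16.\tag{8}$$

**Part (a).** The building block is the classical maximum of randomly signed coordinates (Nemirovski and Yudin, 1983; Braun et al., 2017). Paing and Jacot (2026) hide a single linear term below the resolution of the estimator. Here a whole block is hidden at each resolution.

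*Block sizes.* Let $J\ge0$ be the largest integer with $2^J\le\min\{d^{1/3}/2,1/\delta\}$. For $0\le j\le J$, put
$$\delta_j=2^j\delta,\qquad\lambda_j=2^j\lambda,\qquad a_j=2^j\sqrt{\mathcal N(\delta_j)}.$$
Write $\Psi=(\sum_ja_j)^2$. Keep the indices with $a_j\ge\sqrt\Psi/(2(J+1))$. From now on, sums over $j$ run over these indices only. Then $A:=\sum_ja_j\ge\sqrt\Psi/2$.

Set $m_j=\lceil4^jA/a_j\rceil$. We have $m_j\le2\cdot4^jA/a_j\le4(J+1)4^j$, and hence
$$1+\sum_jm_j\le1+\tfrac{16}3(J+1)4^J\le7\cdot8^J\le d.$$

*Objective.* Select from $w$ one coordinate $x$ and disjoint blocks $z_j\in\mathbb R^{m_j}$ of other coordinates. With independent uniform signs $\sigma_{ji}$, define
$$f(w)=\tfrac12|x|+\sum_j\lambda_j\max_{i\le m_j}\sigma_{ji}z_{ji}+\tfrac12\|w\|^2.$$
Since $(\sum_j\lambda_j^2)^{1/2}\le1/6$, all subgradients on $S$ have norm at most $\frac12+\frac16+\frac14<1$.

The minimizer has $z_{ji}=-\sigma_{ji}\lambda_j/m_j$ and all other coordinates zero. It is interior, because
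$$U:=\|w^*\|^2=\sum_j\lambda_j^2/m_j\in[\lambda^2/2,\lambda^2].$$

*Subgradient.* Use the derivative $+1$ for $|x|$ at zero, so that $\|h(w)\|\ge1/2$ everywhere. In block $j$, scan the coordinates in order of decreasing $|z_{ji}|$, breaking ties by index. Stop at the first $i$ with $\sigma_{ji}z_{ji}\ge0$; this index attains the maximum. If there is none, all signs have been inspected, and we take the first maximizing index. The chosen indices define $h(w)$.

*Estimator.* A call of size $N$ returns $h(w)$, except that it omits the contribution of the $j$th maximum whenever $N<\mathcal N(\delta_j)$.

If $N\ge\mathcal N(u)$, every omitted block has $\delta_j<u$, so the error is at most $\frac2{\sqrt3}\cdot\frac u8\le u/6$. This verifies Assumption 2. When $\mathcal N(u)=u^{-p}$, the relative error is at most $N^{-1/p}/3$. The probability of relative error at least $u$ is then zero if $Nu^p\ge1$, and trivially at most $e^{1-Nu^p}$ otherwise. This verifies (1).

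*Information.* In each call, scan only the blocks that are not omitted, and disclose all inspected signs to the method. They determine the answer. Conditionally on everything disclosed, the remaining signs are independent and uniform.

Each newly inspected sign ends its scan with probability at least $1/2$. A scan therefore discloses at most two new signs in expectation. Let $n_j$ be the number of calls with $N\ge\mathcal N(\delta_j)$. At most $2\mathbb En_j$ signs of block $j$ are disclosed in expectation.

The thresholds $\mathcal N(\delta_j)$ at least halve as $j$ increases, so those met by a call of size $N$ sum to at most $2N$. Consequently,
$$\sum_jn_j\mathcal N(\delta_j)\le2M.\tag{9}$$

*Error.* Define
$$X=\sum_j(\lambda_j/m_j)^2\,\#\{i:\sigma_{ji}\widehat z_{ji}\ge0\}.$$
Then $X\le U$ and $X\le\|\widehat w-w^*\|^2$. Each undisclosed sign is counted with conditional probability at least $1/2$. Also, $(\lambda_j/m_j)^2\le\lambda^2\mathcal N(\delta_j)/A^2$. With (9), these facts give
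$$\mathbb EX\ge\frac12\Big(U-\frac{4\lambda^2M}{A^2}\Big)\ge\frac U2\Big(1-\frac{8M}{A^2}\Big).$$

Suppose that $M\le A^2/64$. Then $\mathbb EX\ge7U/16$, and $X\le U$ forces $\Pr(X>U/8)\ge5/14>1/3$. Since $U/8\ge\lambda^2/16$, some fixed choice of signs makes (8) fail with probability above $1/3$. This is a contradiction, so $M>A^2/64\ge\Psi/256$.

**Part (b).** Let $x$ and $z$ be two coordinates of $w$, and consider
$$f_\pm(w)=\tfrac12|x|\pm\lambda z+\tfrac12\|w\|^2.$$
With the same convention at $x=0$, we have $1/2\le\|h\|\le1$ on $S$. A call of size $N$ adds independent Gaussian noise $\zeta$, of mean zero and variance $1/(8N)$, to the $z$-coordinate of $h$.

Bound (1) holds because $\Pr(|\zeta|\ge u/2)\le2e^{-Nu^2}$. Assumption 2 holds because, for $N\ge u^{-2}$,
$$\mathbb Ee^{|\zeta|/u}\le e^{1/2}\,\mathbb Ee^{\zeta^2/(2u^2)}\le\sqrt{8e/7}<2.$$

The two minimizers have $z=\mp\lambda$, so (8) identifies the sign. The method thus yields a test between $f_+$ and $f_-$ with both error probabilities at most $\epsilon$. A call of size $N$ contributes $16\lambda^2N$ to the Kullback–Leibler divergence between the two transcript laws. The chain rule and data processing give
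$$16\lambda^2M\ge(1-2\epsilon)\ln\frac{1-\epsilon}\epsilon\ge\frac16\ln\frac1\epsilon.$$
Substituting $\lambda^2=2^{14}/T$ completes the proof. ∎
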